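\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}

\title{Linear regression with noise known up to a scale:\\ A short route to the asymptotics of the MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balabdaoui and Leclerc showed that, in a linear model whose noise density is known up to a scale, the maximum likelihood estimator (MLE) of the regression vector and the scale exists, is consistent and is asymptotically normal. They deduced its efficiency relative to the ordinary least squares estimator (OLSE). We give a short, self-contained proof of these results under weaker assumptions. We work in coordinates that make the standardized residual linear in the parameter. There, a single inequality involving the smallest eigenvalue of one matrix shows both that the MLE exists and that it stays bounded. The only probabilistic limit theorems needed afterwards are the strong law of large numbers, the central limit theorem and Slutsky's lemma. No empirical process theory, compactification or concavity is used.

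\medskip\noindent
Keywords: linear regression, maximum likelihood estimation, scale family, asymptotic normality
\end{abstract}

\section{Introduction}

\subsection{Motivation and background}

Knowing the shape of the noise density should allow one to do better than least squares, even when the scale has to be estimated. \citet{BL} made this precise for linear regression with a random design. Their main result (their Theorem 3) states that any global maximizer of the likelihood in the regression vector $\beta$ and the scale $s$ is asymptotically normal, with an explicit block diagonal covariance matrix.

Most of the work lies in locating a \emph{global} maximizer. The parameter set is not compact, the log-likelihood need not be concave, and the likelihood of a single observation is unbounded as $s\to0$. Balabdaoui and Leclerc bound $s$ from above, then $\|\beta\|$ from above, then $s$ from below. They next replace these three random bounds by deterministic ones. Finally, they prove a uniform law of large numbers through VC classes, entropy integrals and a maximal inequality. Our aim is to replace this chain by two lemmas of a few lines each.

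\subsection{Likelihoods with an unknown scale: literature review}

The classical tools are the consistency argument of \citet{Wald} and the expansion of the score in \citet{Cramer}. Wald's device is to apply the strong law to suprema over small balls. \citet{Hess} developed it in the language of epi-convergence, and our Lemma \ref{wald} is an elementary case. The device needs an integrable upper bound on the log-density, which is missing near $s=0$. A remedy going back to \citet{KW} is to group the observations into blocks. For general M-estimators on non-compact sets, see \citet{Huber}, and for estimating equations in regression and scale, see \citet{MY}.

In a study of the Tobit model, \citet{Olsen} used the coordinates $(\beta/s,1/s)$, which are ours up to a linear map. Their usual purpose is to make the log-likelihood concave when the noise density is log-concave; see \citet{Pratt}. Concavity then gives consistency without compactness \citep{NM}. That route is not available here, since log-concavity is not assumed.

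The closest recent work is that of \citet{RS} on Fr\'echet regression, which after taking logarithms is the present model with Gumbel noise. The authors use Olsen's coordinates for existence and uniqueness. For consistency, they compactify the original parameter set by adding directions at infinity, and extend Wald's theorem to blocks of observations.

\subsection{Contributions and outline}

We keep the outline of Wald and Cram\'er, and contribute the following.
\begin{enumerate}
\item We observe that Olsen's coordinates remove the global difficulty even without concavity. One inequality (Lemma \ref{key}) controls large $\beta/s$ and small $s$ together. Its only random ingredient is an average of bounded matrices. Large $s$ needs no estimate, and there are no blocks or points at infinity.
\item We obtain strong consistency with no moment condition on the design and no symmetry, monotonicity or differentiability of the noise density.
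\item We show by a dilation argument that the smoothness assumptions of \citet{BL} force the log-density to have a bounded second derivative. This controls the whole Hessian at once.
\end{enumerate}

Section \ref{sec:mle} states the results on the MLE, and Section \ref{sec:eff} recovers the comparison with the OLSE. Appendix A contains notation and Wald's lemma. The remaining proofs are in Appendix B.

\section{ML estimation when the noise scale is unknown}\label{sec:mle}

\subsection{Setting and coordinates}

The data $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\in\R^d\times\R$, where
\[
Y=\beta_0^TX+s_0Z,\qquad \theta_0=(\beta_0,s_0)\in\R^d\times(0,\infty).
\]
Throughout, $Z$ is independent of $X$ and has a known density $f$. Put $g=\log f$, with $\log0=-\infty$. An MLE $\widehat\theta_n=(\widehat\beta_n,\widehat s_n)$ is any maximizer over $\R^d\times(0,\infty)$ of
\[
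\ell_n(\beta,s)=-n\log s+\sum_{i=1}^n g\Big(\frac{Y_i-\beta^TX_i}{s}\Big).
\]
In statements about its distribution, $\widehat\theta_n$ is any measurable choice, defined arbitrarily when there is no maximizer.

For $\theta=(\beta,s)$, consider the following column vectors of $\R^{d+1}$:
\[
W=(X,Z),\qquad v=(b,\tau)=\Big(\frac{\beta_0-\beta}{s},\frac{s_0}{s}\Big),\qquad e=(0,\dots,0,1).
\]
The map $\theta\mapsto v$ is a bijection of $\R^d\times(0,\infty)$ onto itself that sends $\theta_0$ to $e$. It satisfies
\begin{equation}\label{coord}
\frac{Y-\beta^TX}{s}=v^TW,\qquad \theta-\theta_0=s\,(e-v).
\end{equation}
Hence $n^{-1}\ell_n(\theta)+\log s_0$ equals
\[
L_n(v)=\frac1n\sum_{i=1}^n m_v(W_i),\qquad\text{where}\quad m_v(w)=\log\tau+g(v^Tw).
\]
We regard $L_n$ as a function on the closed half-space $\mathcal V=\R^d\times[0,\infty)$, equal to $-\infty$ when $\tau=0$. The image of $\widehat\theta_n$ is denoted by $\widehat v_n$.

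\subsection{Existence}

We begin with a condition on the tails.
\begin{description}
\item[(H1)] $f$ is continuous, and $f(t)\le C\exp(-|t|^\alpha)$ for some $C,\alpha>0$ and all $t$.
\end{description}
We take $\alpha\le2$. This costs only a larger $C$, because $|t|^\alpha\ge t^2-1$ when $\alpha>2$. The next inequality is the basis of the paper.

\begin{lemma}\label{key}
Assume (H1), and let $\lambda_n$ be the smallest eigenvalue of
\[
Q_n=\frac1n\sum_{i=1}^n\frac{W_iW_i^T}{1+\|W_i\|^2}.
\]
Then, for every nonzero $v\in\mathcal V$,
\begin{equation}\label{coercive}
L_n(v)\le\log C+\log\|v\|-\lambda_n\|v\|^\alpha .
\end{equation}
\end{lemma}

\begin{theorem}\label{exist}
Assume (H1). An MLE exists for every sample in which $X_1,\dots,X_n$ span $\R^d$ and no $\beta$ satisfies $Y_i=\beta^TX_i$ for all $i$.
\end{theorem}

\subsection{Asymptotic normality}

\subsubsection{Consistency}

From the design we need only what identifiability requires.
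\begin{description}
\item[(H2)] $\mathbb P(b^TX=0)<1$ for every nonzero $b\in\R^d$.
\end{description}

\begin{theorem}\label{consis}
Assume (H1) and (H2). With probability one, an MLE exists for all large $n$, and every sequence of MLEs converges to $\theta_0$.
\end{theorem}

Intercepts and categorical covariates are allowed. The Gumbel density satisfies (H1) with $\alpha=1$, so the theorem also gives strong consistency of the MLE studied by \citet{RS}.

\subsubsection{Weak convergence}

We add a local domination condition of the usual kind.
\begin{description}
\item[(H3)] $f$ is positive and twice continuously differentiable on $\R$, and for some $r\in(0,1)$,
\[
\E\Big[\|W\|^2\Big(1+g'(Z)^2+\sup_{\|v-e\|\le r}|g''(v^TW)|\Big)\Big]<\infty .
\]
\end{description}

\begin{theorem}\label{main}
Assume (H1)--(H3), and let $S=e+g'(Z)W$. Then $I_0=s_0^{-2}\,\E[SS^T]$ is positive definite, and any MLE satisfies
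\[
\sqrt n\,(\widehat\theta_n-\theta_0)\to_d\mathcal N(0,I_0^{-1}).
\]
If $f$ is even, then
\[
I_0=\begin{pmatrix}c_1\E[XX^T]&0\\0&c_2\end{pmatrix},\qquad
c_1=\frac1{s_0^2}\int\frac{f'(t)^2}{f(t)}\,dt,\qquad
c_2=\frac1{s_0^2}\Big(\int t^2\frac{f'(t)^2}{f(t)}\,dt-1\Big).
\]
\end{theorem}

\citet{BL} state this conclusion under eleven assumptions, which read as follows in our notation.
\begin{description}
\item[(A1)] $X$ and $Z$ are independent.
\item[(A2)] $X$ has a Lebesgue density.
\item[(A3)] $f$ is even, bounded and continuous, and $\E[Z^2]<\infty$.
\item[(A4)] $f(t)\le C\exp(-|t|^\alpha)$ for some $C,\alpha>0$.
\item[(A5)] $g(Z)$ is integrable.
\item[(A6)] $\|X\|^{\max(2\alpha,2)}$ is integrable.
\item[(A7)] $f$ does not increase on $[0,\infty)$.
\item[(A8)] $g\big((|Y|+R\|X\|)/a\big)$ is square integrable for all $R,a>0$.
\item[(A9)] $f$ is of class $C^2$ in the interior of its support.
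\item[(A10)] The second partial derivatives in $\beta$ of $g\big((y-\beta^Tx)/s\big)$ are continuous in $(\beta,s)$ at $\theta_0$, uniformly in $(x,y)$.
\item[(A11)] $\E[XX^T]$ is positive definite, and $0<\E[Z^2g'(Z)^2]<\infty$.
\end{description}

\begin{proposition}\label{implies}
Assumptions (A1)--(A11) imply that $g''$ is bounded on $\R$ and that (H1)--(H3) hold. This remains true if the uniformity in (A10) is required only over the support of $(X,Y)$. Hence Theorem \ref{main} contains Theorem 3 of \citet{BL}.
\end{proposition}

\begin{remark}\rm
Our conditions are strictly weaker. Inequality \eqref{gbound} below shows that (A10) can hold only if $x$ is confined to a bounded set, since $g''$ cannot vanish identically. It must therefore be read over the support, and it then excludes Gaussian designs. In contrast, given (H1), condition (H3) holds whenever $g\in C^2(\R)$, $|g''(t)|=O(1+|t|^p)$ and $\E\|X\|^{p+2}<\infty$ for some $p\ge0$. This covers Gaussian designs with logistic noise, with finite Gaussian mixtures, or with $f(t)\propto\exp(-c|t|^\gamma)$ for $\gamma\ge2$.
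\end{remark}

\begin{remark}\rm
Our argument also completes two steps of the original proof. The proof of Proposition 1 in \citet{BL} bounds the random lower endpoint for $s$ from above, whereas a bound from below is needed. Here it follows from \eqref{coercive}. Moreover, (A10) concerns only derivatives in $\beta$, while the expansion of the score also involves derivatives in $s$. Boundedness of $g''$ controls these as well.
\end{remark}

\section{Asymptotic efficiency relative to the OLSE}\label{sec:eff}

The efficiency formula of \citet{BL} follows by their Cauchy--Schwarz argument, which we include for completeness.

\begin{proposition}\label{eff}
Assume (H1)--(H3), with $f$ even. The asymptotic covariance matrix of $\widehat\beta_n$ is $\eta$ times that of the OLSE, where
\[
\eta=\Big(\int t^2f(t)\,dt\int\frac{f'(t)^2}{f(t)}\,dt\Big)^{-1}\le1 .
\]
Equality holds exactly when the noise is Gaussian.
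\end{proposition}

\section{Conclusions}

Once the standardized residual is written as $v^TW$, the Jacobian term of the log-likelihood grows at most like $\log\|v\|$, while the tails of $f$ cost a multiple of $\|v\|^\alpha$. This comparison confines the MLE to a compact set, and the rest is elementary.

Theorems \ref{exist} and \ref{consis} apply to all three families of examples in \citet{BL}. Theorem \ref{main}, like the theorem it reproves, does not cover the members of those families that vanish or fail to be twice differentiable at the origin.

\section*{Appendix A: Notation and a one-sided strong law}

We write $\Pn h=n^{-1}\sum_{i=1}^nh(W_i)$, and $w=(x,z)$ denotes a value of $W$. The strong law is used for variables with integrable positive part, whose mean may be $-\infty$. Under (H2),
\begin{equation}\label{nondeg}
\mathbb P(a^TW=0)<1\qquad\text{for every nonzero }a\in\R^{d+1}.
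\end{equation}
Indeed, this is (H2) if $a_{d+1}=0$. Otherwise the probability is zero, since $Z$ has a density and is independent of $X$.

\begin{lemma}[after Wald]\label{wald}
Let $K\subset\R^{d+1}$ be compact, and let $(v,w)\mapsto F_v(w)\in[-\infty,\infty)$ be continuous on $K\times\R^{d+1}$. Suppose that $F_v\le G$ for all $v\in K$, where $G(W)$ is integrable. Then, on a single event of probability one,
\[
\limsup_{k\to\infty}\mathbb P_{n_k}F_{v_k}\le\E F_v(W)\qquad\text{whenever }n_k\to\infty\text{ and }v_k\to v\text{ in }K .
\]
\end{lemma}

\paragraph{Proof.}
For each open ball $B$ with rational center and radius that meets $K$, put $F_B=\sup_{u\in B\cap K}F_u\le G$. This function is lower semicontinuous, hence measurable. Almost surely, $\Pn F_B\to\E F_B(W)$ for all these countably many balls. If $v\in B$, then $v_k\in B$ eventually, so the upper limit is at most $\E F_B(W)$. Along nested balls shrinking to $v$, we have $F_B\downarrow F_v$. Monotone convergence gives $\E F_B(W)\downarrow\E F_v(W)$. \hfill$\Box$

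\section*{Appendix B: Proofs}

\subsection*{Proofs for Section \ref{sec:mle}}

\paragraph{Proof of Lemma \ref{key}.}
Let $u=v/\|v\|$. Since $0<\alpha\le2$ and $|u^Tw|\le\|w\|$, we have $(u^Tw)^2\le|u^Tw|^\alpha(1+\|w\|^2)$. Therefore
\[
\frac1n\sum_{i=1}^n|v^TW_i|^\alpha\ge\|v\|^\alpha\,u^TQ_nu\ge\lambda_n\|v\|^\alpha .
\]
Now use $g(t)\le\log C-|t|^\alpha$ and $\tau\le\|v\|$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{exist}.}
The hypotheses say that the vectors $(X_i,Y_i)$ span $\R^{d+1}$. So do the $W_i$, which are their images under an invertible linear map. Thus $\lambda_n>0$, and \eqref{coercive} shows that $L_n(v)\to-\infty$ as $\|v\|\to\infty$. Being continuous from $\mathcal V$ to $[-\infty,\infty)$, the function $L_n$ attains its supremum. If the supremum is finite, a maximizer has $\tau>0$ and gives an MLE. If it is $-\infty$, every parameter is a maximizer. \hfill$\Box$

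\paragraph{Proof of Theorem \ref{consis}.}
\emph{The MLE stays bounded.} As $f$ is bounded, $f|\log f|$ is at most a multiple of $\sqrt f$, which is integrable by (H1). So $\kappa=\E g(Z)$ is finite. By the strong law, almost surely,
\[
L_n(e)\to\kappa\qquad\text{and}\qquad\lambda_n\to\lambda ,
\]
where $\lambda$ is the smallest eigenvalue of $\E[WW^T/(1+\|W\|^2)]$. By \eqref{nondeg}, $\lambda>0$. Choose $R\ge1$ such that $\log C+\log t-\lambda t^\alpha/2<\kappa-1$ for all $t>R$. For large $n$ we have $\lambda_n>\lambda/2$ and $L_n(e)>\kappa-1$. An MLE then exists by the preceding proof, and \eqref{coercive} places every $\widehat v_n$ in the compact set $K=\{v\in\mathcal V:\|v\|\le R\}$.

\medskip\noindent
\emph{The only limit point is $e$.} On $K$ we have $m_v\le\log(RC)$, so Lemma \ref{wald} applies to $m_v$. Since $L_n(\widehat v_n)\ge L_n(e)$, every limit point $v=(b,\tau)$ of $(\widehat v_n)$ satisfies $\E m_v(W)\ge\kappa$. In particular $\tau>0$, and the likelihood ratio $\Lambda=\tau f(v^TW)/f(Z)$ satisfies
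\[
\E\log\Lambda\ge0,\qquad \E\Lambda=\E\int_{\{f>0\}}\tau f(b^TX+\tau z)\,dz\le1 .
\]
The nonnegative variable $\Lambda-1-\log\Lambda$ thus has mean zero, so $\Lambda=1$ almost surely.

For almost every value $x$ of $X$, the density $z\mapsto\tau f(b^Tx+\tau z)$ therefore equals $f$ almost everywhere on $\{f>0\}$. Both have total mass one, so they agree almost everywhere. In other words, $(Z-b^Tx)/\tau$ has the law of $Z$. Comparing variances, which are finite by (H1), gives $\tau=1$. Comparing means then gives $b^Tx=0$, and (H2) yields $b=0$.

Hence $\widehat v_n\to e$. It follows that $\widehat s_n\to s_0$ and, by \eqref{coord}, that $\widehat\theta_n\to\theta_0$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{main}.}
The gradient of $v\mapsto m_v(w)$ at $e$ and its Hessian at $v$ are
\[
S(w)=e+g'(z)w,\qquad H_v(w)=g''(v^Tw)\,ww^T-\tau^{-2}ee^T .
\]
Let $J=\E[SS^T]$, which is finite by (H3).

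\medskip\noindent
\emph{The information identities.} We integrate by parts with the operator familiar from Stein's method. For $h(x,z)$ continuously differentiable in $z$, put
\[
Dh=\partial_z(hf)/f=\partial_zh+g'h.
\]
If $h(W)$ and $Dh(W)$ are integrable, then $\E\,Dh(W)=0$. Indeed, for almost every value $x$ of $X$, the function $z\mapsto h(x,z)f(z)$ and its derivative are integrable, so the function tends to zero at $\pm\infty$. Since $\partial_zw=e$ and $g'w=S-e$,
\[
Dw=S,\qquad D(Sw^T)=(g''w+g'e)w^T+SS^T=H_e+eS^T+SS^T .
\]
The functions $w$, $S$, $Sw^T$, $H_e$ and $SS^T$ are integrable by (H3). Hence
\begin{equation}\label{info}
\E S=0,\qquad \E H_e(W)=-J .
\end{equation}

If $a^TJa=0$, then $D(a^Tw)=a^TS$ vanishes almost surely. For almost every value $x$ of $X$, the integrable function $z\mapsto(a^Tw)f(z)$ is then constant, hence zero. By \eqref{nondeg}, $a=0$. So $J$ is positive definite.

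\medskip\noindent
\emph{The expansion.} By Theorem \ref{consis}, almost surely $\widehat v_n\to e$, and for large $n$ the gradient of $L_n$ vanishes at $\widehat v_n$. Thus
\[
0=\Pn S+M_n(\widehat v_n-e),\qquad M_n=\int_0^1\Pn H_{e+t(\widehat v_n-e)}\,dt .
\]
By (H3), Lemma \ref{wald} applies on $\{\|v-e\|\le r\}$ to each entry of $H_v$ and of $-H_v$. So, on one event of probability one, $\Pn H_{v_n}\to-J$ for every sequence $v_n\to e$. Take for $v_n$ a point of the segment $[e,\widehat v_n]$ at which $\|\Pn H_v+J\|$ is largest. This shows that $M_n\to-J$. By \eqref{coord}, for large $n$,
\[
\sqrt n\,(\widehat\theta_n-\theta_0)=\widehat s_n\sqrt n\,(e-\widehat v_n)=\widehat s_nM_n^{-1}\sqrt n\,\Pn S .
\]
The central limit theorem and Slutsky's lemma give the limit $\mathcal N(0,s_0^2J^{-1})=\mathcal N(0,I_0^{-1})$.

\medskip\noindent
\emph{The blocks.} We have $S=\big(g'(Z)X,\,1+Zg'(Z)\big)$, and \eqref{info} gives $\E[Zg'(Z)]=-1$. The diagonal blocks of $J$ are therefore
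\[
\E[g'(Z)^2]\,\E[XX^T]=s_0^2c_1\E[XX^T]\qquad\text{and}\qquad\E[Z^2g'(Z)^2]-1=s_0^2c_2 .
\]
The off-diagonal block is $\E[g'(Z)+Zg'(Z)^2]\,\E X$. It vanishes when $f$ is even, because $z\mapsto g'(z)+zg'(z)^2$ is then odd. \hfill$\Box$

\paragraph{Proof of Proposition \ref{implies}.}
(A3) and (A4) give (H1), and (A2) gives (H2). If $f$ had a zero, then evenness and (A7) would make it vanish on a half-line $[t_0,\infty)$. For small $a$, the variable in (A8) would equal $-\infty$ with positive probability. Hence $f>0$, and $g\in C^2(\R)$ by (A9).

Fix $x$ in the support of $X$ with some coordinate $x_j\ne0$. Since $f>0$, the point $(x,y)$ with $y=\beta_0^Tx+s_0t$ lies in the support of $(X,Y)$ for every $t\in\R$. At this point and at the parameter $(\beta_0,s_0/\rho)$, the second derivative in $\beta_j$ appearing in (A10) equals $x_j^2s_0^{-2}\rho^2g''(\rho t)$. So (A10) provides a $\rho>1$, not depending on $x$, such that
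\[
|\rho^2g''(\rho t)-g''(t)|\le s_0^2/x_j^2\qquad\text{for all }t\in\R .
\]
Let $N(T)=\max_{|t|\le T}|g''(t)|$, which is finite. Then $\rho^2N(T)\le\rho^2N(\rho T)\le N(T)+s_0^2/x_j^2$ for every $T>0$, and so
\begin{equation}\label{gbound}
\sup_{t\in\R}|g''(t)|\le\frac{s_0^2}{(\rho^2-1)\,x_j^2}.
\end{equation}
Consequently $g'$ grows at most linearly, and the expectation in (H3) is at most a multiple of $\E[(\|X\|^2+Z^2)(1+Z^2)]$. This is finite by (A1), (A4) and (A6). \hfill$\Box$

\subsection*{Proofs for Section \ref{sec:eff}}

\paragraph{Proof of Proposition \ref{eff}.}
The matrix $\Sigma=\E[XX^T]$ is finite by (H3) and invertible by (H2). Since $\E Z=0$, the strong law, the central limit theorem and Slutsky's lemma give
\[
\sqrt n\,(\widehat\beta_n^{\rm OLS}-\beta_0)=s_0\Big(\frac1n\sum_{i=1}^nX_iX_i^T\Big)^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_iZ_i\ \to_d\ \mathcal N\big(0,\,s_0^2\,\E[Z^2]\,\Sigma^{-1}\big).
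\]
By Theorem \ref{main}, the asymptotic covariance of $\widehat\beta_n$ is $s_0^2\,\Sigma^{-1}/\E[g'(Z)^2]$, which is $\eta$ times the one above. The Cauchy--Schwarz inequality gives
\[
1=\big(\E[Zg'(Z)]\big)^2\le\E[Z^2]\,\E[g'(Z)^2]=\eta^{-1}.
\]
Equality holds if and only if $g'(z)$ is proportional to $z$, that is, if and only if $f$ is a centered Gaussian density. \hfill$\Box$

\end{document}
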